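# Structured Variational Methods on Arbitrary Networks: Square-Root Speedup and the Worst-Case Performance-Complexity Tradeoff

Claude

*Autonomous unpublished manuscript*

**Abstract** – We determine how much clustering can accelerate mean field inference. Consider a walk-summable Gaussian model on any network of $N$ nodes, and let $\tau$ be the time constant of naive mean field. We construct in polynomial time a fixed partition into clusters, each within $\ell$ hops of some node, for which structured mean field with exact intra-cluster inference has a time constant of $O(\tau\log N/\ell+\sqrt\tau)$ iterations. For $\log N\le\ell\le\sqrt N$ this is the exact worst-case order. We then show that the speedup survives when time is counted in communication rounds. If information travels one hop per round, and intra-cluster links may carry many numbers at once, a second partition attains the same bound up to a factor $O(\log^{3/2}(N\tau))$, after $2\ell$ set-up rounds. Clustering alone therefore gives a square-root speedup up to logarithms, without overlap or momentum.

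## I. INTRODUCTION

Nodes of a sensor network often have to estimate a correlated field by talking only to their neighbors. Mean field (MF) updates are a cheap way to do so, but they converge slowly when correlations are strong. Structured mean field (SMF) methods [1], [2], [3] perform accurate inference inside clusters and exchange only means between clusters. Larger clusters cost more, and the designer needs to know how much speed they buy.

Zhang and Dai [3] posed this question for an $n\times n$ torus cut into $s^2$ squares, with belief propagation inside each square. They stated a mixing time of $O(\sqrt s\,n^{3/2})$, against $O(n^2)$ for MF. Their argument rests on an $O(n^{3/2})$ bound for the non-backtracking edge process, conjectured in [4], and that bound is incorrect. If the process turns left and right with probability $p$ each, steps that are $t$ apart have correlation $(1-2p)^t$. The mean squared displacement after $t$ steps is thus at most $t/p$, and mixing takes $\Omega(n^2)$ steps for constant $p$ (see also [5]). We study their tradeoff with exact inference inside the clusters, on arbitrary networks.

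Several partial answers are known. In attractive Gaussian models, merging clusters never slows convergence [6], [7]. On regular meshes, quantitative bounds follow from the trace inequalities of domain decomposition [8]. On general graphs, the cut weight bounds the approximation error of SMF [2], and there are partitioning heuristics aimed at convergence [9]. Ding, Maros and Scutari [10] analyze tree clusters for much more general objectives, with a guaranteed time at least proportional to the condition number. Faster rates are available from other algorithms, which use overlapping subdomains [11] or tuned extrapolation [12]; the latter achieves a square-root speedup with scalar messages. We know of no earlier result showing that a fixed partition improves the order of the convergence time on every network.

We prove the following for walk-summable Gaussian models [13], where $\tau$ is the MF time constant and $\ell$ is the cluster radius.

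- Some partition has time constant $O(\tau\log N/\ell+\sqrt\tau)$ in iterations. The logarithm disappears on planar and other minor-free networks (Theorem 1).
- Up to logarithms, some partition achieves this bound in one-hop communication rounds, if message size inside clusters is unrestricted (Theorem 2).
- Both terms are necessary in the worst case, for $\log N\le \ell\le\sqrt N$. On the torus, the best time constant with clusters of at most $k\le N/2$ nodes is $\Theta(\tau/\sqrt k+\sqrt\tau)$ iterations (Theorem 3).

There are two obstacles. First, a small total cut is not enough, since one badly placed cut edge can cancel the whole gain. We control the cut inside every set at once by combining ball growing [14] with the quotient-cut improvement of Lang and Rao [15]. The resulting property is related to the boundary-linkedness of [16]. Second, waiting $\ell$ rounds for each iteration also cancels the gain. We show that the cost of not waiting is bounded through the *square root* of the block precision matrix, and we cluster by a corresponding nonlocal perimeter. This part uses Carne's inequality [17] and the forward-backward martingale method of Lyons and Zheng, in the discrete form of [18].

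Section II sets up the model. Sections III and IV treat iterations and rounds, respectively. Section V gives lower bounds, message counts and extensions, and Section VI concludes.

## II. STRUCTURED VARIATIONAL METHODS AND PROBLEM FORMULATION

### A. Structured Variational Methods

Let $G=(V,E)$ be a connected graph with $N$ nodes. The posterior density is proportional to $\exp(h^Tx-x^TJx/2)$, and its mean is $\mu^*=J^{-1}h$. After rescaling the variables, $J=I-R$, where $R$ is symmetric, has zero diagonal and is supported on $E$. We use $\le$ and $|\cdot|$ entrywise, and $\preceq$ for the semidefinite order.

Put $A=|R|$ and let $\rho$ be its spectral radius. We assume that the model is *walk-summable*, meaning $\rho<1$. This includes all strictly diagonally dominant models and all *attractive* models, those with $R\ge0$. Define

$$K=I-A,\qquad \tau=1/(1-\rho),$$

and assume $\tau\ge2$.

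Given a partition into clusters, let $F$ be the set of edges between clusters. Let $R_F$ and $A_F$ keep only the entries on $F$. The SMF approximation has the block diagonal covariance $\Gamma=(J+R_F)^{-1}$, and its mean is updated by

$$\mu^{(t)}=\Gamma\big(h+R_F\,\mu^{(t-1)}\big).\tag{1}$$

Set $Q=A-A_F$ and $B=I-Q=K+A_F$. The eigenvalues of $K$ and $B$ lie in $[1/\tau,2]$. Expanding in powers gives $|\Gamma|\le B^{-1}$, so

$$|\mu^{(t)}-\mu^*|\le B^{-1}A_F\,|\mu^{(t-1)}-\mu^*|.$$

The nonnegative matrix $B^{-1}A_F=I-B^{-1}K$ has spectral radius $1-1/\tau(F)$, where

$$\tau(F)=\max_{x\ne0}\frac{x^TBx}{x^TKx}=1+\max_{x\ge0,\;x\ne0}\frac{x^TA_Fx}{x^TKx}.\tag{2}$$

We call $\tau(F)$ the time constant of the partition. It gives the exact rate of (1) for attractive models and a guaranteed rate otherwise. Singleton clusters give naive MF, with $\tau(E)=\tau$.

This number also measures accuracy. Since $x^TR_Fx\le|x|^TA_F|x|$ and $|x|^TK|x|\le x^TJx$, we have $J^{-1}\preceq\tau(F)\,\Gamma$. Thus SMF understates the variance of any linear statistic by a factor of at most $\tau(F)$.

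Fix an integer $1\le\ell\le N$. A set is *admissible* if it lies in a ball of radius $\ell$ in $G$. A partition is admissible if all its clusters are. Let $b\le N$ be the largest number of nodes in a ball of radius $\ell$.

### B. Iterations and Communication Rounds

To implement (1), a node within $\ell$ hops of a cluster first collects its data. It returns to each member $i$ the number $(\Gamma h)_i$ and row $i$ of $\Gamma$. This set-up takes $2\ell$ rounds and may use any links, with messages of any size.

Afterwards nobody waits for an iteration to finish. In every round, each node uses the values that have reached it:

$$u_j(t)=\sum_k(R_F)_{jk}\,\mu_k(t-1),\qquad \mu_i(t)=(\Gamma h)_i+\sum_j\Gamma_{ij}\,u_j\big(t-\delta_{ij}(t)\big).\tag{3}$$

The first formula applies for $t\ge1$, and $u_j(t)=0$ for $t\le0$. Only *gateways*, the endpoints of edges of $F$, have nonzero $u_j$.

Let $d_F$ be the hop distance in $G-F$. It is finite whenever $\Gamma_{ij}\ne0$. A schedule is *timely* if the ages satisfy $0\le\delta_{ij}(t)\le2d_F(i,j)$. Flooding the gateway values inside each cluster is timely. An edge of $F$ then carries one number in each direction per round, and an edge inside a cluster carries at most one per gateway.

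## III. CONVERGENCE RATE IN ITERATIONS

Fix a vector $\phi>0$ with $A\phi\le\phi$, for example $\phi=K^{-1}\mathbf 1$. Define

$$\pi_i=\phi_i^2,\qquad w_{ij}=\phi_iA_{ij}\phi_j,$$

so that $\sum_jw_{ij}\le\pi_i$. For a function $f$ on $S\subseteq V$, write

$$\|f\|_\pi^2=\sum_{i\in S}\pi_if_i^2,\qquad \mathcal E_S(f)=\sum_{\{i,j\}\subseteq S}w_{ij}(f_i-f_j)^2.$$

If $x_i=\phi_if_i$ on $V$, then $x^TKx=\mathcal E_V(f)+\sum_i(\pi_i-\sum_jw_{ij})f_i^2$. Hence

$$\mathcal E_V(f)\le x^TKx,\qquad \|f\|_\pi^2=\|x\|^2\le\tau\,x^TKx.\tag{4}$$

We first find a slowly varying function with small support in every part of the network.

**Lemma 1:** Let $\alpha=\ln(4b)/\ell$. Every nonempty $S\subseteq V$ carries a nonzero function $f\ge0$ with admissible support and

$$\mathcal E_S(f)\le\alpha^2\|f\|_\pi^2.\tag{5}$$

If $G$ excludes a fixed minor, the same holds with $\alpha=O(1/\ell)$.

*Proof:* Let $v$ maximize $\pi$ on $S$, and let $W$ be the set of nodes of $S$ within distance $\ell$ of $v$. Define $g_i=e^{-\alpha d(v,i)/2}$ and $f_i=g_i-1/(2\sqrt b)$ on $W$, and let both vanish elsewhere. Then $f\ge0$, and $f=0$ at distance exactly $\ell$.

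An edge on which $f$ changes therefore lies in $W$, and the change is at most $\alpha/2$ times the value of $g$ at the endpoint nearer to $v$. Charging each edge to that endpoint gives $\mathcal E_S(f)\le(\alpha/2)^2\|g\|_\pi^2$. Since $\pi(W)\le b\pi_v$, we also have $\|g-f\|_\pi\le\sqrt{\pi_v}/2\le\|g\|_\pi/2$. So $\|g\|_\pi\le2\|f\|_\pi$, and (5) follows.

For minor-free graphs we use the padded decomposition theorem [19], which builds on work of Klein, Plotkin and Rao. It provides a random partition into sets of diameter at most $\ell$ such that each ball of radius $c\ell$ lies in one set with probability at least $1/2$. Here $c>0$ depends only on the minor.

For each set $W$ of this partition, restrict $f_W=\min\{1,d(\cdot,V\setminus W)/(c\ell)\}$ to $S$. At most two of these functions change on any edge, so $\sum_W\mathcal E_S(f_W)\le\pi(S)/(c\ell)^2$. The expectation of $\sum_W\|f_W\|_\pi^2$ is at least $\pi(S)/2$. Some nonzero $f_W$ therefore satisfies (5) with $\alpha=\sqrt2/(c\ell)$. □

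From now on, $\alpha$ denotes either value in Lemma 1.

Our clustering rule takes as input a finite measure $\nu$ on walks in $G$. For $C\subseteq S$, define the perimeter

$$\mathrm{per}_S(C)=\nu\{\gamma:\ \gamma\text{ stays in }S\text{ and visits both }C\text{ and }S\setminus C\}.$$

**Carving rule.** Start with $S=V$. Choose a nonempty admissible $C\subseteq S$ that minimizes $\mathrm{per}_S(C)/\pi(C)$. Make it a cluster, remove it from $S$, and repeat until $S$ is empty.

The rule runs in polynomial time if the perimeter can be evaluated in polynomial time. The perimeter is a hypergraph cut function, so it is submodular. For each ball, start from its intersection with $S$. Repeatedly minimize $\mathrm{per}_S-r\pi$ over subsets of the current set [20], where $r$ is the current ratio, until the minimum is zero. The current set shrinks at each step, and by submodularity it retains every subset of least ratio.

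Call a walk *split* if it visits more than one cluster. Write $\max_\gamma g$ for the maximum of $g$ along $\gamma$, and $\operatorname{osc}_\gamma g$ for the maximum minus the minimum.

**Lemma 2:** Suppose that every nonempty $S$ carries a nonzero $g\ge0$ with admissible support and

$$\int_{\gamma\subseteq S}\operatorname{osc}_\gamma g\,d\nu\le\kappa\sum_{i\in S}\pi_ig_i.\tag{6}$$

Then the carved partition satisfies, for every $g\ge0$ on $V$,

$$\int_{\rm split}\max_\gamma g\,d\nu\le\kappa\sum_i\pi_ig_i+\int\operatorname{osc}_\gamma g\,d\nu.\tag{7}$$

*Proof:* The two sides of (6) are the integrals over $z>0$ of $\mathrm{per}_S(\{g>z\})$ and $\kappa\pi(\{g>z\})$. Some nonempty level set thus has ratio at most $\kappa$. So every cluster is chosen with a ratio $r\le\kappa$.

Fix $U\subseteq V$, and say that a walk *crosses* $U$ if it visits both $U$ and its complement. Consider the step at which $C$ is removed from $S$. Subsets of $C$ are admissible, so $\mathrm{per}_S(C\setminus U)\ge r\pi(C\setminus U)$. Consequently,

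$$\mathrm{per}_S(C)-\mathrm{per}_S(C\setminus U)\le\kappa\pi(C\cap U).\tag{8}$$

We identify the coefficient of each walk in $S$ on the left side. A walk inside $C$ has coefficient $-1$ if it crosses $U$, and $0$ otherwise. Any other walk has coefficient $1$ if it visits $C$ but not $C\setminus U$, and $0$ otherwise. In particular, a split walk inside $U$ has coefficient $1$ at the earliest carved cluster that it visits. Summing (8) over all steps gives

$$\nu\{\text{split, inside }U\}\le\kappa\pi(U)+\nu\{\text{not split, crosses }U\}.$$

Add the split walks that cross $U$ to both sides:

$$\nu\{\text{split, visits }U\}\le\kappa\pi(U)+\nu\{\text{crosses }U\}.$$

Integrating this over the level sets $U=\{g>z\}$ yields (7). □

For a walk $\gamma=(\gamma_0,\dots,\gamma_t)$ of length $t$, define

$$\nu_t(\gamma)=\phi_{\gamma_0}A_{\gamma_0\gamma_1}\cdots A_{\gamma_{t-1}\gamma_t}\phi_{\gamma_t}.$$

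The mass of the walks inside a set $W$ is $\phi_W^T(A_{WW})^t\phi_W$, so perimeters can be computed from matrix powers. All running times below refer to rational $A$ and $\phi=K^{-1}\mathbf1$. For $x_i=\phi_if_i\ge0$,

$$x^T(A^t-Q^t)x=\int_{\rm split}f_{\gamma_0}f_{\gamma_t}\,d\nu_t\le\int_{\rm split}\max_\gamma f^2\,d\nu_t.\tag{9}$$

**Theorem 1:** For every walk-summable Gaussian model, carving with $\nu=\nu_1$ produces in polynomial time an admissible partition with

$$\tau(F)\le1+\sqrt8\,\big(\alpha\tau+\sqrt\tau\big).$$

Here $\alpha=\ln(4b)/\ell$ in general, and $\alpha=O(1/\ell)$ if $G$ excludes a fixed minor.

*Proof:* By Cauchy–Schwarz, for any $S$ and any $f\ge0$ on $S$,

$$\int_{\gamma\subseteq S}\operatorname{osc}_\gamma(f^2)\,d\nu_1=2\sum_{\{i,j\}\subseteq S}w_{ij}|f_i^2-f_j^2|\le\sqrt8\,\|f\|_\pi\sqrt{\mathcal E_S(f)}.$$

Lemma 1 therefore gives (6) with $\kappa=\sqrt8\,\alpha$. For any $x\ge0$, apply (9), then (7) with $g=f^2$, and then (4):

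$$x^TA_Fx\le\sqrt8\,\alpha\|f\|_\pi^2+\sqrt8\,\|f\|_\pi\sqrt{\mathcal E_V(f)}\le\sqrt8\,(\alpha\tau+\sqrt\tau)\,x^TKx.$$

The claim follows from (2). □

## IV. CONVERGENCE RATE IN COMMUNICATION ROUNDS

We now analyze (3). A walk that stays in a cluster for $t$ steps usually ends within about $\sqrt t$ hops of its start, so its contribution should be delayed by only about $\sqrt t$ rounds. This leads to the quantity

$$\sigma(F)=\max_{x\ne0}\frac{x^TB^{1/2}x}{x^TKx}.$$

Testing with the Perron vector of $A$ shows that $\sigma(F)\ge\sqrt\tau$. We need Carne's inequality [17] in the following form.

**Lemma 3:** For $t\ge1$, $\ (Q^t)_{ij}\le2\rho^t\exp\big(-d_F(i,j)^2/(2t)\big)$.

*Proof:* Let $Y$ be a sum of $t$ independent random signs. Then $(Q/\rho)^t$ is the expectation of the Chebyshev polynomial of degree $|Y|$ evaluated at $Q/\rho$. That matrix has norm at most one, and its $(i,j)$ entry vanishes when $|Y|<d_F(i,j)$. Now apply Hoeffding's inequality. □

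**Lemma 4:** Let $L=4\ln(128\,b\tau^2)$. For every admissible partition and every timely schedule,

$$\|\mu(t)-\mu^*\|\le2\tau\exp\Big(-\frac{t}{8\sigma(F)\sqrt L}\Big)\|\mu^*\|.$$

*Proof:* Write $\sigma=\sigma(F)$, $\eta=1/(4\sigma)$ and $\theta=\eta/\sqrt L$. Then $\eta\le1/(4\sqrt\tau)$ and $\theta^2\le1/(2\tau)$.

*Step 1: bounding the delayed kernel.* Define

$$H_0=(B-\eta B^{1/2})^{-1}=\sum_{m\ge0}\eta^mB^{-1-m/2}.$$

The series converges because $\eta\|B^{-1/2}\|\le1/4$. The coefficient of $Q^t$ in $B^{-1-m/2}$ is

$$\prod_{r=1}^t\Big(1+\frac m{2r}\Big)\ge\prod_{r=1}^t\Big(1+\frac mr\Big)^{1/2}=\binom{t+m}{m}^{1/2}\ge\frac{t^{m/2}}{m!}.$$

Hence $H_0\ge\sum_te^{\eta\sqrt t}Q^t$ entrywise.

Let $d=d_F(i,j)$ be finite, and consider $(B^{-1})_{ij}e^{\theta d}=\sum_t(Q^t)_{ij}e^{\theta d}$. The terms with $d\le\sqrt{Lt}$ sum to at most $(H_0)_{ij}$. For the others, use Lemma 3 and $\theta d\le\theta^2t+d^2/(4t)$. Their sum is at most

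$$2e^{-L/4}\sum_{t\ge1}\rho^te^{\theta^2t}\le4\tau e^{-L/4}=\frac1{32\,b\tau}.$$

Let $Z$ have the entry $1/(32b\tau)$ for each pair in a common cluster, and zero elsewhere. Then $0\preceq Z\preceq I/(32\tau)$. The matrix $H=H_0+Z$ is nonnegative and positive definite, and

$$(B^{-1})_{ij}\,e^{\theta d_F(i,j)}\le H_{ij}.\tag{10}$$

*Step 2: stability.* Since $\|H_0^{-1}\|\le2$,

$$H^{-1}\succeq H_0^{-1}-H_0^{-1}ZH_0^{-1}\succeq B-\eta B^{1/2}-\frac{I}{8\tau}\succeq B-\frac38K.$$

Also $A_F\preceq B\preceq\sqrt2B^{1/2}\preceq\sqrt2\sigma K$, so $(e^{\theta/2}-1)A_F\preceq\sqrt2\,\theta\sigma K\preceq K/8$. Using $B-A_F=K$, we obtain

$$H^{-1}-e^{\theta/2}A_F\succeq K/2\succeq I/(2\tau).\tag{11}$$

The nonnegative matrix $X=e^{\theta/2}A_FH$ is similar to $e^{\theta/2}H^{1/2}A_FH^{1/2}$, whose eigenvalues are below one by (11). By Perron–Frobenius, $X$ has spectral radius below one. Thus $(I-X)^{-1}\ge0$.

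*Step 3: the error.* Let $u^*=R_F\mu^*$, so that $\mu^*=\Gamma(h+u^*)$ and $\|u^*\|\le\|\mu^*\|$. Fix $t_0\ge0$ and set

$$y_j=\sup_{t\le t_0}e^{\theta t/2}|u_j(t)-u_j^*|.$$

By (3), timeliness and (10), we have $e^{\theta t/2}|\mu(t)-\mu^*|\le Hy$ for $0\le t\le t_0$. Substituting into the formula for $u$ gives $y\le|u^*|+Xy$, where the first term covers $t\le0$. Therefore

$$e^{\theta t_0/2}|\mu(t_0)-\mu^*|\le H(I-X)^{-1}|u^*|=(H^{-1}-e^{\theta/2}A_F)^{-1}|u^*|.$$

By (11), the last vector has norm at most $2\tau\|\mu^*\|$. □

Cauchy–Schwarz gives $\sigma(F)\le\sqrt{\tau\cdot\tau(F)}$. Combined with Theorem 1, this yields a speedup of only about $\sqrt\ell$ in rounds. To obtain the full speedup we carve with walks of many lengths. The next estimate follows the argument of [18].

**Lemma 5:** For nonempty $S\subseteq V$, $f\ge0$ on $S$ and $t\ge1$,

$$\int_{\gamma\subseteq S}\operatorname{osc}_\gamma(f^2)\,d\nu_t\le17\|f\|_\pi\sqrt{t\,\mathcal E_S(f)}+72\,t\,\mathcal E_S(f).$$

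*Proof:* Let $P_{ij}=w_{ij}/\pi_i$ for distinct $i,j\in S$, and place the remaining mass of each row on the diagonal. This chain is reversible with respect to $\pi/\pi(S)$. Let $X_0,\dots,X_t$ be a stationary path. Every walk $\gamma$ in $S$ has probability $\nu_t(\gamma)/\pi(S)$, so the integral is at most $\pi(S)\,\mathbb E\operatorname{osc}(f^2)$.

Put $\Delta=P-I$ and $v=\mathbb E(f(X_1)-f(X_0))^2=2\mathcal E_S(f)/\pi(S)$. Consider the martingale

$$M_r=f(X_r)-f(X_0)-\sum_{q<r}\Delta f(X_q).$$

Let $M'$ be the same martingale for the reversed path. Their increments have second moment at most $v$, and so does each $\Delta f(X_r)$. Direct substitution shows that

$$2f(X_r)+\Delta f(X_r)-M_r-M'_{t-r}$$

does not depend on $r$. Hence

$$\operatorname{osc}f\le\max_r|M_r|+\max_r|M'_r|+\max_r|\Delta f(X_r)|.$$

By Doob's inequality, the $L^2$ norm of $\operatorname{osc}f$ is at most $4\sqrt{tv}+\sqrt{(t+1)v}\le6\sqrt{tv}$. Finally, $\operatorname{osc}(f^2)\le2f(X_0)\operatorname{osc}f+(\operatorname{osc}f)^2$, and Cauchy–Schwarz completes the proof. □

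**Theorem 2:** For every walk-summable Gaussian model, one can find in polynomial time an admissible partition such that, under every timely schedule, (3) satisfies

$$\|\mu(t)-\mu^*\|\le2\tau e^{-t/\tau_{\rm rd}}\|\mu^*\|,\qquad \tau_{\rm rd}=O\Big(\big(\alpha\tau+\sqrt\tau\big)\log\tau\,\sqrt{\log(b\tau)}\Big).$$

Here $t$ counts rounds after the set-up, $\alpha$ is as in Theorem 1, and the implied constant is absolute.

*Proof:* Let $\bar\alpha=\min\{1,\alpha+\tau^{-1/2}\}$. Lemma 1 holds with $\bar\alpha$ in place of $\alpha$, because the indicator of one node satisfies (5) with constant one. Choose an integer $T$ with $\bar\alpha^{-2}/2\le T\le\bar\alpha^{-2}$, and note that $T\le\tau$.

Write $1-\sqrt{1-z}=\sum_{t\ge1}a_tz^t$, where $0<a_t\le t^{-3/2}$. We carve with

$$\nu=\sum_{t\le T}a_t\nu_t.$$

This takes polynomial time, since $T=O(\ell^2)$. Summing Lemma 5 gives

$$\int_{\gamma\subseteq S}\operatorname{osc}_\gamma(f^2)\,d\nu\le17(1+\ln T)\|f\|_\pi\sqrt{\mathcal E_S(f)}+144\sqrt T\,\mathcal E_S(f).\tag{12}$$

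By Lemma 1, hypothesis (6) holds with

$$\kappa=(161+17\ln T)\,\bar\alpha.\tag{13}$$

Next, expand the two square roots:

$$B^{1/2}=K^{1/2}+D,\qquad D=\sum_{t\ge1}a_t(A^t-Q^t)\ge0.$$

Take $x_i=\phi_if_i\ge0$. By (9) and (7), the terms with $t\le T$ contribute to $x^TDx$ at most

$$\kappa\|x\|^2+\int\operatorname{osc}_\gamma(f^2)\,d\nu.$$

By (4), (12) and $\sqrt T\le\sqrt\tau\le\bar\alpha\tau$, each of these two terms is at most $\kappa\tau\,x^TKx$. The terms with $t>T$ contribute at most $2T^{-1/2}\|x\|^2\le3\bar\alpha\tau\,x^TKx$. Thus

$$x^TDx\le(2\kappa+3\bar\alpha)\,\tau\,x^TKx.$$

This extends to all real $x$, since $x^TDx\le|x|^TD|x|$ and $|x|^TK|x|\le x^TKx$. As $K^{1/2}\preceq\sqrt\tau K$, we conclude that

$$\sigma(F)\le\sqrt\tau+(2\kappa+3\bar\alpha)\tau=O\big((\alpha\tau+\sqrt\tau)\log\tau\big).$$

Lemma 4 now gives the theorem. □

## V. PERFORMANCE-COMPLEXITY ANALYSIS

### A. Optimality of the Tradeoff

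For a graph $G$ and $\tau\ge2$, define the *uniform model* by $R_{ij}=\rho/\sqrt{\deg i\,\deg j}$ on edges, with $\rho=1-1/\tau$. It is attractive, and its MF time constant is $\tau$. Testing (2) with $x_i=\sqrt{\deg i}$ gives

$$\tau(F)\ge\rho\tau\,|F|/|E|.\tag{14}$$

**Theorem 3:** Let $\tau\ge2$.

(a) Let $N$ be sufficiently large and $\ln N\le\ell\le\sqrt N$. There is a graph with at most $N$ nodes and maximum degree at most three whose uniform model has

$$\tau(F)=\Omega\big(\tau\log N/\ell+\sqrt\tau\big)$$

for every admissible partition.

(b) Consider the uniform model on the $n\times n$ torus, $n\ge3$, and let $1\le k\le n^2/2$. The least $\tau(F)$ over partitions into clusters of at most $k$ nodes is $\Theta(\tau/\sqrt k+\sqrt\tau)$.

(c) For any attractive model with $h>0$ and any nonnegative ages, the error of (3) is at least a positive constant times $(1-1/\tau(F))^{t+1}$. The lower bounds above therefore also apply to rounds.

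*Proof:* (a) It suffices to give one graph for each term.

On the $N$-cycle some edge is cut. Let $r=\lceil\sqrt\tau\rceil$ and $x_i=(1-d_i/r)_+$, where $d_i$ is the distance from $i$ to the nearer endpoint of that edge. Then $x^TA_Fx\ge\rho$ and $x^TKx\le2r/\tau+1/r$. So $\tau(F)=\Omega(\sqrt\tau)$.

For the other term, put $g=\lfloor\frac14\log_2N\rfloor$. By Erdős and Sachs [21], there is a connected cubic graph of girth at least $g$ with $m=O(2^g)$ nodes. Replace each edge by a path of $q=\lceil(2\ell+2)/g\rceil=O(\ell/\log N)$ edges. The new graph has $3mq/2$ edges and at most $N$ nodes. Its girth exceeds $2\ell+1$, so every admissible set induces a forest. Hence $|F|\ge|E|-|V|=m/2$, and (14) gives $\tau(F)\ge\rho\tau/(3q)$.

(b) The torus excludes the complete graph on eight nodes as a minor. The upper bound follows from Theorem 1 with $\ell=\Theta(\sqrt k)$, or from singleton clusters if $k<5$.

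For the lower bound, call an $r\times r$ box *quiet* if fewer than $r/2$ of its grid edges are cut. In a quiet box, more than half the rows and more than half the columns are uncut. Their union is connected, so one cluster covers more than three quarters of the box.

For $r=\min\{n,\lceil2\sqrt k\rceil\}$, the size limit rules out quiet boxes. Averaging over all translates gives $|F|\ge n^2/(2r)$, and (14) yields $\tau(F)=\Omega(\tau/\sqrt k)$. If $\sqrt\tau>n$, this is already $\Omega(\sqrt\tau)$.

Otherwise take $r=\lceil\sqrt\tau\rceil$, and suppose that every box is quiet. Two boxes that differ by a unit shift cover at most $3r^2/2$ nodes together, so they have the same dominant cluster. One cluster then dominates every box. By averaging, it has more than $3n^2/4$ nodes, a contradiction.

Choose a box that is not quiet. Let $x_i=(1-d_i/r)_+$, where $d_i$ is now the maximum-norm distance to the box. Then $x^TKx=O(r^2/\tau+1)=O(1)$, while $x^TA_Fx\ge\rho r/4$. So $\tau(F)=\Omega(\sqrt\tau)$.

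(c) Start (1) from $\mu^{(-1)}=0$. All coefficients are nonnegative, so the iterates increase, and induction gives $\mu(t)\le\mu^{(t)}$. Therefore

$$\mu^*-\mu(t)\ge(B^{-1}A_F)^{t+1}\mu^*.$$

The vector $\mu^*>0$ dominates a positive multiple of a Perron vector of $B^{-1}A_F$, which proves the claim. □

### B. Message Complexity

Flooding can be expensive. On two-dimensional networks, a sparser timely schedule is nearly as cheap per round as MF. Consider the model underlying consensus propagation [4]. Its precision matrix before rescaling is $I+\beta\mathcal L$, where $\mathcal L$ is the graph Laplacian.

**Corollary 1:** Suppose that every ball of radius $r\ge1$ has $O(r^2)$ nodes, and let $2\le\ell\le\sqrt\beta$. For this model $\tau=\Theta(\beta)$. There are an admissible partition and a timely schedule with

$$\tau_{\rm rd}=O\big((\beta/\ell)\log^{5/2}\beta\big)$$

that use on average $O(N\log^2\ell)$ scalar one-hop transmissions per round after the set-up.

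*Proof:* Degrees are bounded, and $1+\beta\le\tau\le1+\beta\max_i\deg i$. Take $\phi_i=\sqrt{1+\beta\deg i}$, so that $w_{ij}=\beta$ on edges and $\pi_i=O(\beta)$. Theorem 2 with $b=O(\ell^2)$ gives the time bound. Apply (7) with $g=1$, and keep only the walks of length one. By (13), this gives $|F|=O(\kappa N)=O(N\log^2\ell/\ell)$.

At time $t\ge1$, let $r$ be the largest power of two dividing $t$. Each gateway $j$ sends $u_j(t)$ to distance $2r$ along a shortest-path tree in $G-F$. A node at distance $d\in[r',2r')$, where $r'$ is a power of two, receives every value whose time is divisible by $r'$. Its newest value has age less than $d+r'\le2d$, so the schedule is timely.

The average cost per gateway and round is $O\big(\sum_r\min\{r^2,\ell^2\}/r\big)=O(\ell)$, where $r$ ranges over powers of two. There are at most $2|F|$ gateways. □

Computing $\Gamma h$ in the set-up takes another $O(N\ell)$ transmissions. The rows of $\Gamma$ do not depend on the observations, and their one-time distribution is not counted.

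In the setting of [3], $\beta$ is of order $n^2$ and $\ell$ is of order $n/s$. Up to logarithms, we obtain $ns$ rounds with $n^2$ transmissions per round. By Theorem 3, no clusters of this size give a time constant of smaller order than $ns$.

### C. Scope of the Results

*Walk-summability cannot be dropped.* Place variables on the edges of the torus. Let $J=(\varepsilon I+C^TC)/(2+\varepsilon)$, where $C$ is the oriented incidence matrix and $0<\varepsilon\le1$. The condition number is $O(1/\varepsilon)$.

Any partition with at least two clusters separates the edges of some unit square. Let $z$ be the unit circulation around that square. Then $Cz=0$, while each of the two or more pieces $z'$ of $z$ has $\|Cz'\|^2\ge2$. Hence $z^T\Gamma^{-1}z\ge(1+1/\varepsilon)\,z^TJz$. The iteration matrix $I-\Gamma J$ thus has an eigenvalue of at least $1/(1+\varepsilon)$, and every nontrivial partition needs time $\Omega(1/\varepsilon)$.

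*Discrete models.* Consider a pairwise model on finite alphabets with finite log-potentials $\psi_{ij}$. Define

$$A_{ij}=\tfrac14\max_{a,a',c,c'}\big|\psi_{ij}(a,c)-\psi_{ij}(a',c)-\psi_{ij}(a,c')+\psi_{ij}(a',c')\big|.$$

If $\rho(A)<1$, the rates in Theorems 1 and 2 also hold for convergence to the SMF fixed point.

To see this, measure differences of marginals in total variation, and differences of external fields by a quarter of their oscillation. A field change of size $\xi_i$ moves a single-site conditional law by at most $\xi_i$. Following Dobrushin [22], couple the Gibbs samplers of one cluster under two sets of fields. In stationarity the disagreement probabilities satisfy $e\le Qe+\xi$, so the marginals differ by at most $B^{-1}\xi$. Conversely, marginal errors $e$ cause field errors of at most $A_Fe$. These are the only two inequalities through which the updates entered our upper bounds.

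## VI. CONCLUSIONS

For walk-summable Gaussian models and $\log N\le\ell\le\sqrt N$, the best clusters of radius $\ell$ give a worst-case SMF time constant of $\Theta(\tau\log N/\ell+\sqrt\tau)$ iterations. A greedy polynomial-time rule attains it. The same rule with a nonlocal perimeter attains it up to logarithms when information moves one hop per round. The guaranteed speedup thus grows linearly with the cluster radius until it saturates at order $\sqrt\tau$. Two questions remain open: the exact logarithmic factor in the number of rounds, and whether short messages suffice on all networks.

## REFERENCES

[1] L. K. Saul and M. I. Jordan, "Exploiting tractable substructures in intractable networks," *NIPS*, 1995.

[2] E. P. Xing, M. I. Jordan and S. Russell, "Graph partition strategies for generalized mean field inference," *UAI*, 2004.

[3] Y. Zhang and H. Dai, "Structured variational methods for distributed inference: convergence analysis and performance-complexity tradeoff," *IEEE ISIT*, 2009.

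[4] C. C. Moallemi and B. Van Roy, "Consensus propagation," *IEEE Trans. Inform. Theory*, vol. 52, 2006.

[5] R. Fitzner and R. van der Hofstad, "Non-backtracking random walk," *J. Stat. Phys.*, vol. 150, 2013.

[6] R. S. Varga, *Matrix Iterative Analysis*. Prentice-Hall, 1962.

[7] G. O. Roberts and S. K. Sahu, "Updating schemes, correlation structure, blocking and parameterization for the Gibbs sampler," *J. Roy. Statist. Soc. B*, vol. 59, 1997.

[8] M. Dryja and O. B. Widlund, "Domain decomposition algorithms with small overlap," *SIAM J. Sci. Comput.*, vol. 15, 1994.

[9] E. Vecharynski, Y. Saad and M. Sosonkina, "Graph partitioning using matrix values for preconditioning symmetric positive definite systems," arXiv:1110.5709.

[10] K. Ding, M. Maros and G. Scutari, "A new decomposition paradigm for graph-structured nonlinear programs via message passing," arXiv:2512.24676.

[11] S. Shin, V. M. Zavala and M. Anitescu, "Decentralized schemes with overlap for solving graph-structured optimization problems," *IEEE Trans. Control Netw. Syst.*, vol. 7, 2020.

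[12] P. Rebeschini and S. Tatikonda, "Accelerated consensus via min-sum splitting," *NIPS*, 2017.

[13] D. M. Malioutov, J. K. Johnson and A. S. Willsky, "Walk-sums and belief propagation in Gaussian graphical models," *J. Mach. Learn. Res.*, vol. 7, 2006.

[14] B. Awerbuch, "Complexity of network synchronization," *J. ACM*, vol. 32, 1985.

[15] K. Lang and S. Rao, "A flow-based method for improving the expansion or conductance of graph cuts," *IPCO*, 2004.

[16] G. Goranci, H. Räcke, T. Saranurak and Z. Tan, "The expander hierarchy and its applications to dynamic graph algorithms," *SODA*, 2021.

[17] T. K. Carne, "A transmutation formula for Markov chains," *Bull. Sci. Math.*, vol. 109, 1985.

[18] A. Naor, Y. Peres, O. Schramm and S. Sheffield, "Markov chains in smooth Banach spaces and Gromov-hyperbolic metric spaces," *Duke Math. J.*, vol. 134, 2006.

[19] I. Abraham, C. Gavoille, A. Gupta, O. Neiman and K. Talwar, "Cops, robbers, and threatening skeletons: padded decomposition for minor-free graphs," *SIAM J. Comput.*, vol. 48, 2019.

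[20] M. Grötschel, L. Lovász and A. Schrijver, "The ellipsoid method and its consequences in combinatorial optimization," *Combinatorica*, vol. 1, 1981.

[21] P. Erdős and H. Sachs, "Reguläre Graphen gegebener Taillenweite mit minimaler Knotenzahl," *Wiss. Z. Univ. Halle*, vol. 12, 1963.

[22] R. L. Dobrushin, "Prescribing a system of random variables by conditional distributions," *Theory Probab. Appl.*, vol. 15, 1970.
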